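# Sharp intervention thresholds for detecting system integration in noisy permutation networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A noisy permutation network has positive revised system integrated information exactly when its wiring is a single cycle, and its expected free energy does not show whether this is the case. Here we ask how many interventions are needed to find out. An intervention sets all $n$ units and returns either the complete one-step predictive distribution (exact readout) or one sample from it. With exact readout, a protocol that is correct with probability 3/4 on every network needs at least $\lfloor\log_2 n\rfloor$ interventions, even if it is adaptive and randomized, whereas $\lceil\log_2 n\rceil$ reconstruct the wiring. Distinguishing a uniformly random single cycle from a uniformly random multicycle network is much cheaper. For adaptive protocols with exact readout, as $n\to\infty$, the least sum of the two error probabilities drops from 1 to $1/e$ at $\sqrt{2\kappa\ln n}$ interventions, where $\kappa=\int_{\ln2}^\infty du/[u^2(1-e^{-u})]\approx1.99$. With $N$ interventions and $\sqrt{\ln n}\ll N\ll\ln n$, it is asymptotic to $2e^{-\gamma}(\log_2n)/N^2$, where $\gamma$ is Euler's constant. For interventions chosen in advance, with sampled readout at fixed reliability, the same random problem has a sharp threshold at $NG_2=n\log_2n$, where $G_2$ is the fully observed uniform-preference expected free energy in bits. In this family, expected free energy therefore sets the cost of a preplanned test of integration, although it does not determine the outcome.

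KEYWORDS: Integrated information theory; Expected free energy; Causal intervention; Adaptive experiments; Random permutations

## I. INTRODUCTION

Integrated information theory (IIT) evaluates a system through its responses to interventions, including interventions that put it in states other than its actual one [1,2]. Tanabe [3] isolated the role of this counterfactual information with noisy permutation networks, in which every binary unit copies one unit with a common reliability. All wirings have the same predictive distribution in a homogeneous state, and hence the same expected free energy (EFE). Only single cycles, a fraction $1/n$ of the wirings, have positive revised system integrated information $\varphi_s$.

That construction shows that counterfactual information is necessary, but it leaves the amount open. A network has $2^n$ states, each with its own predictive distribution. How many of them must be consulted to decide whether $\varphi_s>0$? In particular, is the decision cheaper than reconstructing the whole wiring?

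Several lines of work bear on this question. He et al. [4] characterized the cost of certifying a claim about a fixed mechanism as the permitted error tends to zero, with applications to $\varphi_s$ in networks of four and five units. Deciding whether a permutation is a single cycle is a classical problem in communication complexity [5,6], and related connectivity problems have been studied in broadcast networks [7] and with matrix–vector queries [8]. Kothapalli et al. [9] showed that local processors on an oriented ring can color it in $\Theta(\sqrt{\log n})$ one-bit rounds. Recovering a permutation from noisy permuted codewords is known as the bee-identification problem [10]. These results do not locate the detection thresholds for a large network whose units are all set and read by one experimenter.

We obtain three results. First, with exact readout, a decision that is correct with probability 3/4 on every network saves at most one intervention over reconstruction. Second, for uniformly random wirings and exact readout, adaptive detection begins at $\sqrt{2\kappa\ln n}$ interventions, and we find the optimal error to leading order throughout $\sqrt{\ln n}\ll N\ll\ln n$. This is the main result. Third, for random wirings and sampled readout at fixed reliability, preplanned detection begins only at $n\log_2n/G_2$ interventions, where $G_2$ is the uniform-preference EFE. Both adaptive lower bounds follow from one identity, which expresses the evidence in an experimental record through the spectrum of a Markov chain.

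## II. THEORETICAL BACKGROUND

### A. Noisy permutation networks

For $n\ge2$ and $\sigma\in S_n$, the one-step dynamics are

$$Y_i=X_{\sigma(i)}\oplus Z_i,\tag{1}$$

where the noise bits $Z_i$ are independent and equal 0 with probability $\eta\in(1/2,1)$. We call $\sigma(i),\sigma^2(i),\ldots$ the units upstream of $i$. Reference [3] shows that the whole network in the all-ones state has

$$\varphi_s=\begin{cases}\min\{2\eta^n\log_2(2\eta),\,-n\log_2\eta\}>0,&\sigma\text{ a single cycle},\\ 0,&\text{otherwise}.\end{cases}\tag{2}$$

This is the only fact about IIT used below. For known $n$ and $\eta$, determining $\varphi_s$ is the same as deciding whether $\sigma$ is a single cycle.

With full observation and uniform preferences, the state-risk EFE in bits is, for every wiring and state,

$$G_2=n[1-h_2(\eta)].\tag{3}$$

Here $h_2$ is binary entropy in bits. We write $h$ for binary entropy in nats.

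### B. Interventions and protocols

An intervention sets the network to a chosen state $x\in\{0,1\}^n$. *Sampled readout* returns one draw of $Y$, with fresh noise. *Exact readout* returns the distribution of $Y$, which is equivalent to returning the vector $(x_{\sigma(1)},\ldots,x_{\sigma(n)})$. In that case we say that unit $i$ *receives* the bit $x_{\sigma(i)}$. Samples and one-step EFE values can be generated from exact readout, so lower bounds for exact readout also apply to them.

A protocol makes $N$ interventions and then declares either $\varphi_s=0$ or $\varphi_s>0$. It may use randomness and unlimited computation. An *adaptive* protocol may choose each intervention using the earlier readouts, whereas a *preplanned* protocol chooses all of them beforehand. The list of interventions and readouts is the *record* $R$. A randomized protocol is a mixture of deterministic ones, so lower bounds against fixed distributions of $\sigma$ need only be proved for deterministic protocols.

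### C. Two standards of success

The first standard bounds the probability of a wrong declaration for every $\sigma$.

The second concerns random wirings. The *error* of a protocol is the sum of its probabilities of a wrong declaration on a uniformly random single cycle and on a uniformly random multicycle permutation. Guessing has error 1. Let $\mathcal E_{\rm ad}(n,N)$ be the least error of adaptive protocols with exact readout, and let $\mathcal E_{\rm pre}(n,N)$ be the least error of preplanned protocols with sampled readout.

Write $\mathbb P_1$ for the uniform law on single cycles, and $\mathbb P$ for the uniform law on $S_n$, with expectation $\mathbb E$. Single cycles have $\mathbb P$-probability $1/n$, so $\mathbb P_1\le n\mathbb P$. Replacing the multicycle law by $\mathbb P$ changes the error by at most $1/n$. This is negligible in all our statements, and we make the replacement in the proofs. For a deterministic rule of choosing interventions, the best final declaration then has error

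$$\sum_R\min\{\mathbb P_1(R),\mathbb P(R)\}.\tag{4}$$

We use two standard properties of $\mathbb P$. For $L\le n$, the expected number of units on cycles of length at most $L$ is $L$. The probability of having no cycle of length at most $m$ is $\exp(-\sum_{j\le m}1/j)+O(m/n)$ [11].

## III. EXPERIMENTAL RECORDS AS MARKOV CHAINS

### A. Imposed and received words

Fix a deterministic adaptive protocol with exact readout, and put $K=2^N$. After $t$ interventions, each unit has an *imposed word*, the $t$ bits to which it was set, and a *received word*. By induction on $t$, a permutation $\sigma$ produces a given record exactly when the received word of every $i$ is the imposed word of $\sigma(i)$. Under $\mathbb P$, conditional on the record, $\sigma$ therefore consists of independent uniform bijections, one for each word $u$, from the units that received $u$ to the units on which $u$ was imposed.

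Let $d(u)$ be the common size of these two sets, and call $u$ *occupied* if $d(u)>0$. For words of length $t$ with $u$ occupied, define

$$P_t(u,v)=\frac{\#\{i:\ i\text{ has received word }u\text{ and imposed word }v\}}{d(u)}.\tag{5}$$

This is a stochastic matrix on the occupied words, and $\sum_ud(u)P_t(u,v)=d(v)$. Consequently, for every $j\ge0$,

$$d(v)\ge d(u)P_t^j(u,v).\tag{6}$$

We abbreviate $P_N$ to $P$.

### B. Determinant identity

Let $U_\sigma$ be the permutation matrix with ones at $(i,\sigma(i))$. Then

$$\mathbb E[\det(I-zU_\sigma)\mid R]=\det(I-zP).\tag{7}$$

To prove this, put $\bar U=\mathbb E[U_\sigma\mid R]$ and expand the determinant in principal minors of $U_\sigma$. Suppose a minor contains two rows with the same received word. Exchanging those rows preserves the conditional law and reverses the sign of the minor, so its mean is zero. The corresponding minor of $\bar U$ has two equal rows and also vanishes. In every other minor the rows are independent, and multilinearity shows that its mean is the corresponding minor of $\bar U$. The left side of Eq. (7) is thus $\det(I-z\bar U)$.

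Now $\bar U=AB$, where $A_{iu}=1[i\text{ received }u]$ and $B_{uj}=1[u\text{ was imposed on }j]/d(u)$. The matrix $BA$ has entries $d(v)P(v,u)/d(u)$ and is similar to $P^{\mathsf T}$. The identity $\det(I-zAB)=\det(I-zBA)$ completes the proof.

### C. Likelihood ratio

Let $1,\lambda_2,\ldots,\lambda_k$ be the eigenvalues of $P$, where $k\le K$. A cycle of length $\ell$ contributes a factor $1-z^\ell$ to $\det(I-zU_\sigma)$, so

$$F(z)\equiv\prod_{j=2}^k(1-z\lambda_j)=\mathbb E\Big[\frac{1}{1-z}\prod_{\text{cycles}}(1-z^{\ell})\ \Big|\ R\Big].\tag{8}$$

At $z=1$, the polynomial inside the expectation equals $n$ for a single cycle and 0 otherwise. Hence

$$F(1)=\mathbb P_1(R)/\mathbb P(R).\tag{9}$$

Equation (9) is a form of the BEST theorem for counting Eulerian circuits [12]. The lower bounds below use the whole polynomial, together with the elementary inequality

$$\operatorname{Re}\frac1{1-\lambda}\ge\frac12\qquad(|\lambda|\le1,\ \lambda\ne1).\tag{10}$$

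## IV. DECISIONS VALID FOR EVERY NETWORK

### A. Near equality of detection and reconstruction

For every $n\ge2$, an adaptive randomized protocol with exact readout that is wrong with probability at most $\delta$ on every network satisfies

$$2^N\ge1+(1-2\delta)(n-1).\tag{11}$$

For $\delta=1/4$ this gives $N\ge\lfloor\log_2n\rfloor$. Conversely, imposing distinct words of length $\lceil\log_2n\rceil$ on the units reconstructs $\sigma$. The two counts differ by at most one and coincide when $n$ is a power of two.

### B. Comparison with two cycles

To prove Eq. (11), let $\omega(\sigma)=\ell(n-\ell)$ if $\sigma$ has exactly two cycles, of lengths $\ell$ and $n-\ell$, and let $\omega(\sigma)=0$ otherwise. Differentiating Eq. (8) gives

$$F'(1)=\frac{n-1}{2}F(1)-\mathbb E[\omega\mid R].\tag{12}$$

The case $N=0$, in which $F\equiv1$, shows that $\mathbb E\omega=(n-1)/2$. Let $\mathbb P_2$ be the law on $S_n$ proportional to $\omega$. If $\mathbb P_1(R)>0$, Eqs. (9), (10), and (12) give

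$$\frac{\mathbb P_2(R)}{\mathbb P_1(R)}=1-\frac{2}{n-1}\sum_{j=2}^k\Big(1-\frac1{1-\lambda_j}\Big)\ge1-\frac{K-1}{n-1}.\tag{13}$$

Sum over the records on which the protocol declares $\varphi_s>0$. The probability of that declaration under $\mathbb P_1$ exceeds its probability under $\mathbb P_2$ by at most $(K-1)/(n-1)$. This bound passes to randomized protocols. The assumed guarantee makes the difference at least $1-2\delta$, which proves Eq. (11).

## V. ADAPTIVE DETECTION IN RANDOM NETWORKS

### A. Main detection theorem

Define

$$\kappa=\int_{\ln2}^{\infty}\frac{du}{u^2(1-e^{-u})}\approx1.99.\tag{14}$$

Since $1-e^{-u}>1/2$ for $u>\ln2$, we have $\kappa<2/\ln2$.

Let $n\to\infty$. If $N/\sqrt{\ln n}\to c$, then

$$\mathcal E_{\rm ad}(n,N)\to\begin{cases}1,&c<\sqrt{2\kappa}\approx1.997,\\ 1/e,&\sqrt{2\kappa}<c<2/\sqrt{\ln2}\approx2.402.\end{cases}\tag{15}$$

If $N/\sqrt{\ln n}\to\infty$ and $N/\ln n\to0$, then

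$$\mathcal E_{\rm ad}(n,N)=[2e^{-\gamma}+o(1)]\,\frac{\log_2n}{N^2}.\tag{16}$$

These errors are attained by protocols that never declare $\varphi_s=0$ on an integrated network.

The value $1/e$ is the limiting probability that a random permutation has no fixed point. The right side of Eq. (16) is the probability that it has no cycle of length at most $N^2/(2\log_2n)$. We first construct protocols that find such cycles and then show that no other use of the interventions does better.

### B. Origin of the constant

Let $w$ be a probability distribution on $\{0,1\}^N$, and let $w(v_{\le t})$ be the probability of the length-$t$ prefix of $v$. Consider the sum of the prefix surprisals at the positions of the ones,

$$S(v)=-\sum_{t:\,v_t=1}\ln w(v_{\le t}).\tag{17}$$

More ones add terms to this sum, but a bias toward ones reduces the surprisals. Appendix A solves this tradeoff. Uniformly over all $w$,

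$$w\{S>N^2/(2\kappa)+N^{7/4}\}=O(N^{-1/4}),\tag{18}$$

and there are product distributions under which $S/N^2\to1/(2\kappa)$ in probability.

### C. Search for a self-copying unit

Suppose $c>\sqrt{2\kappa}$, and put $L=N-1$. Take the product distribution $w$ just described, on words of length $L$. For some fixed $\varepsilon>0$ and all large $n$, the event $S\ge(1+\varepsilon)\ln n$ has probability at least 1/2. Give every unit an independent codeword drawn from $w$ conditioned on this event.

All units start *active*. In round $t\le L$, an active unit is set to bit $t$ of its codeword and an inactive unit is set to 0. A unit becomes permanently inactive when the bit it receives differs from the bit to which it was set. A fixed point of $\sigma$ survives all $L$ rounds.

Suppose unit $i$ survives with a codeword $v$ whose ones are at positions $t_1>t_2>\cdots$. It received $v_{\le t_1}$, which ends in 1. Thus $\sigma(i)$ was still active at the start of round $t_1$, and its codeword begins with $v_{\le t_1}$. In particular, $\sigma(i)$ received $v_{\le t_2}$. Repeating the argument shows that the codeword of $\sigma^j(i)$ begins with $v_{\le t_j}$ for every $j$.

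If the cycle of $i$ is longer than $L$, these units are distinct from one another and from $i$. The survival probability, given $v$, is then at most

$$\prod_j2w(v_{\le t_j})\le2^Le^{-S(v)}\le2^Ln^{-1-\varepsilon}.\tag{19}$$

If the cycle has length between 2 and $L$, the condition for $j=1$ alone gives the bound $2w(v_{\le t_1})\le2e^{-S(v)/L}\le2n^{-1/L}$. The expected number of survivors that are not fixed points is therefore at most $2^Ln^{-\varepsilon}+2Ln^{-1/L}=o(1)$.

The last intervention sets one survivor, if there is any, to 1 and all other units to 0. The protocol declares $\varphi_s=0$ exactly when this survivor receives 1. It is never wrong on a single cycle, and its error is $1/e+o(1)$.

### D. Search for a short cycle

Let $m\to\infty$ with $m=o(\ln n)$, and let $b\ge1$ be an integer. The following search elects one unit on each short cycle and tests whether that unit's signal returns to it. Election by random labels is a standard device for rings [13].

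*Election.* Give each unit an independent uniform label $\xi_i\in\{0,1\}^b$. By feeding each readout back as the next intervention, fewer than $2mb$ interventions reveal $(\xi_i,\xi_{\sigma(i)},\ldots,\xi_{\sigma^{2m-1}(i)})$ for every $i$. Let $\ell_i$ be the least period of this sequence. Call $i$ a *leader* if $\ell_i\le m$ and the first $\ell_i$ labels are lexicographically least among their cyclic shifts.

On a cycle of length $\ell\le m$, the labels are invariant under some nontrivial rotation with probability at most $\ell\,2^{-b\ell/2}$. Otherwise $\ell_i=\ell$ throughout the cycle, since a shorter period in a window of length $2m$ would give such a rotation. The cycle then has exactly one leader.

*Relay.* Put $B=\lceil\sqrt m\rceil$, $D=m+B$, and

$$L=D+1+\left\lceil\sqrt{\frac{2D\log_2(nm^3)}{1-1/B}}\right\rceil=[1+o(1)]\sqrt{2m\log_2n}.\tag{20}$$

Each leader draws an independent codeword of length $L$, with ones at positions $1,B+1,2B+1,\ldots$ and independent fair bits elsewhere. All leaders start active. In round $t\le L$, an active leader is set to bit $t$ of its codeword and an inactive leader is set to 0. Every other unit is set to the bit it received in the preceding round, or to 0 in the first round.

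Leader $i$ becomes permanently inactive if the bit it receives in round $t$ differs from bit $t-\ell_i+1$ of its own codeword, where bits at nonpositive positions are 0. A sole leader whose cycle has length $\ell_i$ therefore survives.

Suppose that a leader $i$ is active at the end of round $t>D$, and let $i'$ be its nearest upstream leader. Every codeword starts with 1, so the arrival time of the first 1 forces $i'=\sigma^{\ell_i}(i)$. The first $t-m+1$ bits imposed on $i'$ thus agree with the codeword of $i$. Among the last $B$ of these bits there is a 1, at which time $i'$ was still active. Hence $i'$ was active at the end of round $t-D$, and the two codewords share their first $t-D$ bits.

If $i$ survives all $L$ rounds, its $j$th upstream leader consequently shares its first $L-jD$ codeword bits whenever $jD<L$. On a cycle longer than $L$, these leaders are distinct from one another and from $i$. A prefix of length $t$ contains at least $(1-1/B)(t-1)$ fair bits, and

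$$\sum_{j\ge1}(L-1-jD)_+\ge\frac{(L-1-D)^2}{2D}.\tag{21}$$

By Eq. (20), the survival probability is at most $1/(nm^3)$. On a cycle with length in $(m,L]$ we still have $i'\ne i$, which bounds the survival probability by $2^{-L/2}$ for large $n$. Thus, except with probability $m^{-3}+L2^{-L/2}=O(m^{-3})$, every survivor lies on a cycle of length at most $m$.

*Verification.* Set one survivor, if there is any, to 1 and all other units to 0. Feed the readout back, for a total of $m$ interventions. If the 1 returns, the network is certainly not a single cycle.

Run the search twice, first with parameters $(m,1)$ and then with both parameters equal to $\lceil\sqrt m\rceil$. Declare $\varphi_s=0$ exactly when either verification succeeds. The total cost is $[1+o(1)]\sqrt{2m\log_2n}$. Any cycle of length $\ell\le m$ is covered by a run with $b\ell\ge\sqrt m$, so the error is at most

$$\mathbb P(\text{no cycle of length}\le m)+m2^{-\sqrt m/2}+O(m^{-3/2})=\frac{e^{-\gamma}+o(1)}{m}.\tag{22}$$

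Taking $m=\lfloor(1-\varepsilon)N^2/(2\log_2n)\rfloor$ and then letting $\varepsilon\to0$ proves the upper bound in Eq. (16).

### E. Optimality among all adaptive protocols

The least error is nonincreasing in $N$, so we may assume $N\to\infty$. In all cases $N=o(\ln n)$. Fix $0<\varepsilon<1/2$ and put $m_0=\lceil N^2/[2(1-2\varepsilon)\log_2n]\rceil$.

Appendix B shows that every deterministic protocol has a set of *regular* records, of $\mathbb P_1$-probability at least $1-n^{-2}$, on which

$$\operatorname{tr}P^m\ge1-2N^{-2}\qquad\text{for }m_0\le m\le K^2,\tag{23}$$

$$\operatorname{tr}P\ge1-o(1)\qquad\text{if }N^2\le2\kappa(1-2\varepsilon)\ln n.\tag{24}$$

Both estimates hold for large $n$, uniformly over protocols and regular records.

For $0<z<1$, Eq. (10) and the identity $(1-z\lambda)/(1-\lambda)=z+(1-z)/(1-\lambda)$ give $|1-\lambda|\le2|1-z\lambda|/(1+z)$. Hence

$$\ln F(1)\le K\ln\frac2{1+z}+\ln F(z)=K\ln\frac2{1+z}+\sum_{m\ge1}\frac{z^m}{m}(1-\operatorname{tr}P^m).\tag{25}$$

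Choose $z=1-1/(NK)$. The first term is $O(1/N)$. By Eq. (23), the terms with $m_0\le m\le K^2$ contribute at most $2N^{-2}(1+\ln K^2)=O(1/N)$. All traces are nonnegative, so the terms with $m>K^2$ contribute at most $N/K$, and each term with $m<m_0$ is at most $1/m$.

The likelihood ratio of a regular record is therefore at most $[1+o(1)]\exp(\sum_{m<m_0}1/m)$. Equations (4) and (9) give

$$\mathcal E_{\rm ad}(n,N)\ge[1-o(1)]\exp\Big(-\sum_{m<m_0}\frac1m\Big).\tag{26}$$

When $m_0\to\infty$, the right side is $[e^{-\gamma}+o(1)]/m_0$, and letting $\varepsilon\to0$ proves Eq. (16). When $c<2/\sqrt{\ln2}$, a small $\varepsilon$ gives $m_0\le2$, so the error is at least $1/e-o(1)$. When $c<\sqrt{2\kappa}$, Eq. (24) also bounds the $m=1$ term of Eq. (25) by $o(1)$, so the error tends to 1. This proves Eq. (15).

## VI. PREPLANNED INTERVENTIONS AND EXPECTED FREE ENERGY

### A. Free-energy threshold

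Fix $\eta\in(1/2,1)$ and $0<\varepsilon<1$. As $n\to\infty$,

$$\mathcal E_{\rm pre}(n,N)\to\begin{cases}1,&NG_2\le(1-\varepsilon)\,n\log_2n,\\ 0,&NG_2\ge(1+\varepsilon)\,n\log_2n.\end{cases}\tag{27}$$

The proof also covers exact readout, which corresponds to $\eta=1$ in the sampling channel and has threshold $N=\log_2n$. The square-root scale of Sec. V therefore requires adaptivity.

Appendix C proves the first line of Eq. (27) for every preplanned design. The second line is attained by uniformly random interventions.

### B. Detection above the threshold

We may take $N=\lceil(1+\varepsilon)n\log_2n/G_2\rceil$. Impose independent uniform words $x_j\in\{0,1\}^N$ on the units, and let $y_i$ be the sampled word at unit $i$. Choose a fixed $p\in(1-\eta,1/2)$ with $N[1-h_2(p)]\ge(1+\varepsilon/2)\log_2n$. Draw an arc $i\to j$ when $y_i$ and $x_j$ differ in at most $pN$ positions.

Each arc $i\to\sigma(i)$ is present with probability $1-o(1)$. A uniform word lies within distance $pN$ of a given word with probability $q\le n^{-1-\varepsilon/2}$.

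Fix $M$, and declare $\varphi_s=0$ exactly when the arcs contain a directed cycle of length at most $M$, loops included. Under $\mathbb P$, this declaration is made with probability at least $1-\exp(-\sum_{j\le M}1/j)-o(1)$.

Now let $\sigma$ be a single cycle, with $n>M$. The vertex set $V$ of a candidate directed cycle consists of $g\ge1$ maximal intervals of $\sigma$. There are at most $M!\,(nM)^g$ candidates with $g$ intervals. Each interval contains one unit $i$ with $\sigma(i)\notin V$. The $g$ words $y_i$ at these units are independent, uniform, and independent of $(x_j)_{j\in V}$. The candidate is thus present with probability at most $q^g$, and a wrong declaration has probability at most $M!\sum_{g\ge1}(nMq)^g=o(1)$. Letting $M\to\infty$ after $n\to\infty$ proves the second line of Eq. (27).

## VII. DISCUSSION

### A. Amount of counterfactual information

Table I collects the thresholds. Random multicycle networks are cheap to recognize because they usually contain a short cycle, on which an adaptive protocol can concentrate. The two-cycle law of Sec. IV puts almost all its weight on networks without a short cycle, and the saving then disappears.

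**TABLE I. Number of interventions needed to decide whether $\varphi_s>0$. The last two rows hold to leading order as $n\to\infty$.**

| Standard of success | Protocol and readout | Interventions |
|---|---|---|
| Correct with probability 3/4 on every wiring | Adaptive, exact | $\lfloor\log_2n\rfloor$ or $\lceil\log_2n\rceil$ |
| Nonvanishing advantage on random wirings | Adaptive, exact | $\sqrt{2\kappa\ln n}$ |
| Nonvanishing advantage, or vanishing error, on random wirings | Preplanned, sampled at fixed $\eta$ | $n\log_2n/G_2$ |

The EFE enters the last row because, with uniform preferences, it equals the total capacity of the $n$ copy channels. This equality is specific to the symmetric model [3], and we do not assert Eq. (27) for other preferences or networks.

### B. Sampled readout at the optimal reliability

The reliability that maximizes Eq. (2) satisfies $1-\eta\sim(\ln2)/n$ [3]. At this reliability, repeat each intervention three times and take the majority at each unit. This reproduces $N$ exact readouts except with probability at most $3nN(1-\eta)^2=O(N/n)$. The errors in Eqs. (15) and (16) are then attainable with $3N$ samples, while a preplanned protocol still needs $[1-o(1)]\log_2n$ interventions for a nonvanishing advantage.

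### C. Relation to previous work

The scale $\sqrt{\log n}$, and the idea of letting a broken symmetry propagate along an oriented ring, are due to Kothapalli et al. [9]. Their lower bound concerns coloring by processors that see only their neighbors. The lower bounds of Sec. V concern an experimenter who sees every unit and may use any global statistic, and they determine the constant and the error law.

For the worst case, Pai and Pemmaraju [7] proved $\Omega(\log n)$ round bounds in a related broadcast model. Zhang's communication bounds [6] apply to our model, since an intervention can be simulated with $O(n)$ bits and a constant number of messages. They yield $\Omega(\log n)$ interventions for polynomially small error and $\Omega(\sqrt{\log n})$ for constant error. Equation (11) determines the constant-error count to within an additive constant, which is one at error 1/4. The certification law of Ref. [4] addresses the complementary limit of a fixed network and vanishing error.

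### D. Limitations and open directions

The results concern whole-system $\varphi_s$ and assume that the network is known to belong to the permutation family. Equation (11) holds at every size, but the other thresholds are asymptotic and we give no finite-size corrections. We have not determined the exact adaptive error for fixed $c\ge2/\sqrt{\ln2}$, at $c=\sqrt{2\kappa}$, or when $N$ is a fixed fraction of $\log_2n$. The adaptive threshold for sampled readout at fixed $\eta<1$ also remains open.

## VIII. CONCLUSIONS

We have quantified the counterfactual information needed to recognize integration in a noisy permutation network. With exact readout, a decision that is correct with probability 3/4 on every wiring saves at most one intervention over full reconstruction. For uniformly random wirings, adaptive exact readout gives an advantage from $\sqrt{2\kappa\ln n}$ interventions onward, and its optimal error is asymptotic to $2e^{-\gamma}(\log_2n)/N^2$ for $\sqrt{\ln n}\ll N\ll\ln n$. For preplanned sampling of random wirings at fixed reliability, detection becomes possible when $NG_2$ exceeds $n\log_2n$ to leading order.

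## APPENDIX A: THE VARIATIONAL CONSTANT

This appendix proves the two statements of Sec. V B.

### 1. Reduction to a functional

Draw $v$ from $w$, and let $r_t$ be the conditional probability that $v_t=1$ given the preceding bits. Put $H_t=-\ln w(v_{\le t})$ and $\hat H_t=\sum_{s\le t}h(r_s)$. Then

$$S-\sum_tr_t\hat H_t=\sum_tv_t(H_t-\hat H_t)+\sum_t(v_t-r_t)\hat H_t.\tag{A1}$$

The process $H_t-\hat H_t$ is a martingale. Its increments have bounded variance because $r\ln^2r$ is bounded on $[0,1]$. The last sum is also a martingale, with increments at most $N$ in absolute value, since $\hat H_t$ is determined by the bits before $t$. Both sums on the right therefore have mean absolute value $O(N^{3/2})$.

For measurable $r:[0,1]\to[0,1]$, define

$$g(x)=\int_x^1r(x')\,dx',\qquad J[r]=\int_0^1h(r(x))\,g(x)\,dx.\tag{A2}$$

For the step function with values $r_1,\ldots,r_N$, we have $\sum_tr_t\hat H_t=N^2J[r]+O(N)$. Markov's inequality gives $|S-N^2J[r]|\le N^{7/4}$ except with probability $O(N^{-1/4})$, uniformly in $w$.

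### 2. Maximum of the functional

Nonnegativity of the relative entropy between Bernoulli laws with parameters $r$ and $1-e^{-u}$ gives

$$h(r)\le u-r\ln(e^u-1)\qquad(u>0),\tag{A3}$$

with equality at $r=1-e^{-u}$. If $g(0)=0$, then $J=0$. Otherwise put $\alpha=g(0)\ln2$, and apply Eq. (A3) with $u=\alpha/g(x)$ wherever $g(x)>0$. Since $g'=-r$ almost everywhere,

$$J[r]\le\alpha-\int_0^{g(0)}g\ln(e^{\alpha/g}-1)\,dg=\alpha-\alpha^2\int_{\ln2}^\infty\frac{\ln(e^u-1)}{u^3}\,du=\alpha-\frac{\kappa\alpha^2}{2}\le\frac1{2\kappa}.\tag{A4}$$

The last equality is an integration by parts. This proves Eq. (18).

For attainment, take $\alpha=1/\kappa$ and solve $g'=-(1-e^{-\alpha/g})$ from $g(0)=\alpha/\ln2$. The solution reaches zero at

$$x=\int_0^{\alpha/\ln2}\frac{dg}{1-e^{-\alpha/g}}=\alpha\kappa=1.\tag{A5}$$

The function $r^*=1-e^{-\alpha/g}$ rises continuously from 1/2 to 1 and gives equality throughout Eq. (A4). For independent bits with probabilities $r^*(t/N)$, the step functions converge uniformly to $r^*$. Hence $S/N^2\to1/(2\kappa)$ in probability.

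## APPENDIX B: TRACE ESTIMATES FOR ADAPTIVE RECORDS

This appendix proves Eqs. (23) and (24). Throughout, $N\to\infty$, $K=n^{o(1)}$, and $n$ is large.

### 1. Reference chain

Fix a record. Consider the units with received word $u$ and imposed word $v$ after $t$ interventions. Let $f_t(b|u,v)$ be the fraction of them set to $b$ in intervention $t+1$, or 1/2 if there are none. Define stochastic matrices on all words of each length by

$$\Pi_0=1,\qquad\Pi_{t+1}(ub',vb)=\Pi_t(u,v)\,f_t(b|u,v).\tag{B1}$$

Deleting the last bit maps the chain $\Pi_{t+1}$ to the chain $\Pi_t$. Moreover, for $s\ge1$, the law of the first $s$ bits after one step depends only on the first $s-1$ bits before that step. By iteration, $\Pi_t^m(u,v)$ depends on $u$ only through its first $(t-m)_+$ bits.

For $m\ge1$ and a word $v$ of length $t$, put $w_m(v)=\Pi_t^m(v,v)$. The two preceding properties give

$$w_m(v0)+w_m(v1)=\sum_b\Pi_{t+1}^m(v0,vb)=w_m(v).\tag{B2}$$

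Thus $w_m$ gives the prefix probabilities of a distribution on $\{0,1\}^N$.

### 2. Regular records

Under $\mathbb P$, condition on the record through time $t$, which determines the next intervention. The units that will receive $ub'$ form a uniform subset, of size $d(ub')$, of those that received $u$.

Hoeffding's inequality [14] states that the fraction of marked items in a sample of size $d$, drawn without replacement, deviates from the population fraction by more than $a$ with probability at most $2e^{-2da^2}$. For occupied $ub'$, it gives

$$|P_{t+1}(ub',vb)-P_t(u,v)f_t(b|u,v)|\le\sqrt{2\ln n/d(ub')}\tag{B3}$$

except with probability $2n^{-4}$. Call a record regular if all these inequalities hold. There are at most $2K^2$ of them. Irregular records thus have $\mathbb P$-probability at most $n^{-3}$ and $\mathbb P_1$-probability at most $n^{-2}$.

Fix a regular record. Extending a word cannot increase $d$, so induction gives $|P_t(u,v)-\Pi_t(u,v)|\le N\sqrt{2\ln n/d(u)}$ for occupied $u$. Equation (6), together with $P_t^j\le1$, gives $P_t^j(u,u')\le\sqrt{d(u')/d(u)}$. Substituting both bounds into row $u$ of $P_t^m-\Pi_t^m=\sum_{j<m}P_t^j(P_t-\Pi_t)\Pi_t^{m-1-j}$ yields

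$$|P_t^m(u,v)-\Pi_t^m(u,v)|\le mK^2N\sqrt{2\ln n/d(u)}.\tag{B4}$$

The right side is at most $n^{-\varepsilon/3}$ whenever $m\le K^2$ and $d(u)\ge n^\varepsilon/K$.

### 3. Populations of likely words

Let $m\le K^2$. Call $v\in\{0,1\}^N$ *$m$-likely* if $w_m(v_{\le t})\ge N^{-3}2^{-t}$ for all $1\le t\le N$. A union bound over prefixes shows that the other words have total $w_m$-probability at most $N^{-2}$.

Let $v$ be $m$-likely, put $s=(t-m)_+$, and suppose $d(v_{\le s})\ge n^\varepsilon$. Some extension $u$ of $v_{\le s}$ to length $t$ has $d(u)\ge2^{s-t}d(v_{\le s})$. Since $u$ and $v$ share their first $s$ bits, $\Pi_t^m(u,v_{\le t})=w_m(v_{\le t})\ge2n^{-\varepsilon/3}$. Equations (6) and (B4) then give

$$d(v_{\le t})\ge2^{s-t-1}\,d(v_{\le s})\,w_m(v_{\le t}).\tag{B5}$$

Start from the empty word, for which $d=n$, and apply Eq. (B5) in increasing order at the positive times of the form $N-jm$, $j\ge0$. These times sum to at most $N+N^2/(2m)$. The total loss in $\log_2d$ is therefore at most

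$$\frac{N^2}{2m}+2N+\Big(\frac Nm+1\Big)(1+3\log_2N)=[1+o(1)]\frac{N^2}{2m}+o(\ln n).\tag{B6}$$

For $m\ge m_0$, this is at most $(1-\varepsilon)\log_2n$. By induction, the hypothesis of Eq. (B5) holds at every step, and $d(v)\ge n^\varepsilon$. Applying Eq. (B4) with $u=v$ gives

$$\operatorname{tr}P^m\ge\sum_{v\ m\text{-likely}}[w_m(v)-n^{-\varepsilon/3}]\ge1-2N^{-2},\tag{B7}$$

which is Eq. (23).

### 4. Refinement for $m=1$

Of the two one-bit extensions of each word, call the one with smaller $d$ *minor*, breaking ties arbitrarily. Passing to the other extension retains at least half the population. Along a 1-likely word, Eq. (B5) shows that a minor step retains at least a fraction $w_1(v_{\le t})/4$, provided the population before the step is at least $n^\varepsilon$. By induction,

$$d(v)\ge n\,4^{-N}e^{-\tilde S(v)},\qquad\tilde S(v)=-\sum_{t:\ v_{\le t}\text{ minor}}\ln w_1(v_{\le t}),\tag{B8}$$

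whenever the lower bound is at least $n^\varepsilon$.

Relabel the binary tree so that every minor extension carries the bit 1. Then $\tilde S$ becomes the quantity in Eq. (17). By Eq. (18), $\tilde S\le N^2/(2\kappa)+N^{7/4}$ with $w_1$-probability $1-o(1)$. If $N^2\le2\kappa(1-2\varepsilon)\ln n$, Eq. (B8) therefore gives $d(v)\ge n^\varepsilon$ on a set of $w_1$-probability $1-o(1)$. Summing the diagonal entries over this set, as in Eq. (B7), proves Eq. (24).

## APPENDIX C: LOWER BOUND FOR PREPLANNED PROTOCOLS

This appendix proves the first line of Eq. (27). Put $C=1-h_2(\eta)$. We may take $N=\lfloor(1-\varepsilon)\log_2n/C\rfloor$. Fix arbitrary imposed words $x_1,\ldots,x_n$, and let $W(y|x)$ be the channel consisting of $N$ independent noisy copies. All estimates are uniform in the imposed words.

### 1. A small parameter

Define

$$\beta=\frac1n\sum_{y\in\{0,1\}^N}\Big[\sum_jW(y|x_j)^2\Big]^{1/2}.\tag{C1}$$

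Fix $\zeta>0$ with $(1-\varepsilon)(C+\zeta)<C$. By the law of large numbers, the entries of $W(\cdot|x)$ exceeding $2^{-N[h_2(\eta)-\zeta]}$ have total mass $o(1)$, so they contribute $o(1)$ to $\beta$. By the Cauchy–Schwarz inequality, the other entries contribute at most $(2^{N(C+\zeta)}/n)^{1/2}$. Hence $\beta\to0$.

### 2. Second moment of the likelihood ratio

Draw $\sigma$ from $\mathbb P$ and generate $\mathbf y=(y_1,\ldots,y_n)$. Let $\sigma'$ be a conditionally independent draw from the posterior given $\mathbf y$. Permuting the words $y_i$ shows that $(\sigma\tau,\sigma'\tau)$ has the same law as $(\sigma,\sigma')$ for every $\tau\in S_n$. Therefore $\rho=\sigma'\sigma^{-1}$ is independent of $\sigma$.

The likelihood ratio is $\Lambda=n\,\mathbb P(\sigma\text{ is a single cycle}\mid\mathbf y)$. It follows that $\mathbb E\Lambda^2=\mathbb E\Psi(\rho)$, where, for fixed $\rho$ and uniform $\sigma$,

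$$\Psi(\rho)=n^2\,\mathbb P(\sigma\text{ and }\rho\sigma\text{ are single cycles})=n\int_0^1\det[(1-t)I+tU_\rho]\,dt.\tag{C2}$$

The last equality is a classical factorization formula [15,16], whose derivation is short. The hook characters $\chi_0,\ldots,\chi_{n-1}$ are distinct irreducible characters of $S_n$, with dimensions $\binom{n-1}{k}$ and generating function $\sum_k(-z)^k\chi_k(\tau)=\det(I-zU_\tau)/(1-z)$. At $z=1$ this function is $n$ times the indicator of a single cycle. Character orthogonality gives $\Psi=\sum_k\chi_k/\binom{n-1}{k}$. Substituting $1/\binom{n-1}{k}=n\int_0^1t^k(1-t)^{n-1-k}dt$ gives Eq. (C2).

Replacing $t$ by $1-t$ multiplies the determinant by $\operatorname{sgn}\rho$. For $t\le1/2$, a fixed point of $\rho$ contributes a factor 1, and a cycle of length $\ell\ge2$ contributes

$$0\le(1-t)^\ell-(-t)^\ell\le[(1-t)^2+t^2]^{\ell/2}\le e^{-\ell t(1-t)}.\tag{C3}$$

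Fix $0<\delta<1$. We have $n\int_0^{1/2}e^{-(1-\delta)nt(1-t)}dt\to1/(1-\delta)$, and $\Psi\le n$ always. Hence

$$\mathbb E\Lambda^2\le\frac{1+o(1)}{1-\delta}\,(1+\mathbb E\operatorname{sgn}\rho)+n\,\mathbb P(\rho\text{ has at least }\delta n\text{ fixed points}).\tag{C4}$$

### 3. Parity and fixed points

Conditional independence and Hadamard's determinant inequality give

$$\mathbb E\operatorname{sgn}\rho=\mathbb E\big[\mathbb E(\operatorname{sgn}\sigma\mid\mathbf y)^2\big]\le\frac1{n!}\sum_{\mathbf y}\big|\det[W(y_i|x_j)]\big|\le\frac{(\beta n)^n}{n!}\le(e\beta)^n.\tag{C5}$$

The number of fixed points of $\rho$ is the number of units at which $\sigma$ and $\sigma'$ agree. Fix a set $V$ of $r=\lceil\delta n\rceil$ units, and condition on $\sigma$ and $\mathbf y$ outside $V$. The restriction of $\sigma$ to $V$ is uniform among $r!$ possibilities. Any guess of it based on the remaining sampled words, including $\sigma'$, succeeds with probability at most

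$$\frac1{r!}\Big[\sum_y\max_jW(y|x_j)\Big]^r\le\frac{(\beta n)^r}{r!}.\tag{C6}$$

A union bound over $V$ bounds the probability in Eq. (C4) by $(e^2\beta/\delta^2)^r=o(1/n)$.

Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup\mathbb E\Lambda^2\le1$. Since $\mathbb E\Lambda=1$, we obtain $\mathbb E|\Lambda-1|\to0$. The error in Eq. (4) therefore tends to 1.
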